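# Computation Determines How Much of the Graph Is Worth Learning in Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider causal bandits with an unknown graph on $n$ variables with $\ell$ values each, where the reward has $k$ parents and an action sets at most $m$ variables. An algorithm that discards the observed variables is known to be nearly minimax optimal. The instances behind that result are deterministic, which leaves open what the observations are worth in non-degenerate models. We show that the answer depends on computation. Let $B$ bound the product of a policy's working memory and its number of passes over the history. For fixed $k$, $m\le n/2$ and large $T$, the minimax regret over non-degenerate models is
$$\tilde\Theta\Big(\sqrt{T\,\ell^k\min_{0\le j\le k}(n/m)^{k-j}\max\{1,(n\ell)^j/B\}}\Big).$$
It is attained by learning about $\log B/\log(n\ell)$ parents and guessing the rest. The upper bound holds for every graph. The lower bound is unconditional and holds even for independent uniform variables. We also treat algorithms restricted only in running time. If noisy sparse parities are hard, efficient regret minimization requires interventions on a constant fraction of the variables. Learning in much less than $(n/m)^k$ time would improve on Prange's 1962 algorithm for decoding random linear codes.

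## 1 INTRODUCTION

In a multi-armed bandit, an agent learns about an action only by playing it. Causal bandits [LLR16] offer more feedback. An action fixes some variables of a causal model, and the agent then sees the remaining variables along with the reward. If the agent knows which variables are the parents of the reward, one round informs it about many actions.

Usually the parents are not known. Shahverdikondori, Etesami and Kiyavash [SEK25] asked whether they should then be learned, and found that in the worst case they should not. Running UCB on a random set of interventions, with the observed variables discarded, gives regret
$$\tilde O\Big(\sqrt{T\ell^k\tbinom nk\big/\tbinom mk}\Big),\tag{1}$$
and they proved a nearly matching lower bound. In their hard instances, every variable is constant unless it is intervened on, so there is nothing to observe. They asked whether realistic assumptions on the model allow smaller regret.

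We take up this question under positivity, which says that every variable takes every value with probability bounded away from zero. Statistically, positivity removes the factor $\binom nk/\binom mk$. But the method that removes it tracks all $\binom nk$ possible parent sets, which is infeasible exactly when the gain is large. We therefore ask how much of the gain is available to an agent with limited resources.

We prove the following results.

- We determine the minimax regret for every intervention size $m\ge k$ and every budget $B=\text{memory}\times\text{passes}$ large enough to store an action (Theorem 3.1). It descends from (1) to about $\sqrt{T\ell^k}$ in $k$ steps, one for each parent that the agent can afford to learn.
- The lower bound needs no complexity assumption. For polynomial budgets, it recovers nearly all of the combinatorial lower bound of [SEK25] on independent uniform variables (Corollary 4.2).
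- The upper bound is attained in one pass, on any unknown graph, without faithfulness or degree assumptions (Theorem 4.3).
- For algorithms restricted only in time, we give reductions from sparse parity with noise and from syndrome decoding (Theorems 5.2 and 5.3). The ratio $\binom nk/\binom mk$ in (1) is also the iteration count of Prange's decoder, and the second reduction shows that this is no coincidence.

### 1.1 Related Work

**Causal Bandits.** Importance weighting of the observed variables goes back to [LLR16], where the interventional distributions are known. The role of that knowledge is studied in [LAR24]. With an unknown graph, [LMT21, KEK25] search for the parents under identifiability conditions, and [MAC23] assumes an additive reward. Our model is that of [SEK25]. The lower bounds in these papers are statistical.

Our algorithm uses two familiar ideas: implicit exploration with side observations [KNVM14], and a coverage bound of the type used in [XFB+23]. For unlimited budgets, the upper bound is what those ideas lead one to expect. The new content is the dependence on the budget.

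**Learning with Bounded Resources.** The closest result is due to Dagan and Shamir [DS18], building on [Sha14, BGM+16]. From $T$ passive samples, detecting a $k$-wise correlation of strength $\Delta\lesssim\binom nk^{-3}$ requires $TB=\tilde\Omega(\binom nk/\Delta^2)$. Memory bounds for parities [KRT17, GKLR21] also concern passive samples. Memory bounds for unstructured bandits with few batches appear in [HLZH26].

Interventions change the problem in two ways. The data depend on the memory state, and fixing variables makes different hypotheses strongly correlated. These correlations produce the steps in our trade-off. From earlier work we take crossing sequences [Hen65], a Hellinger inequality of Jayram [Jay09] as used in [BGM+16, DS18], and a duality argument similar to that of [BHÖ20]. The simulator in Theorem 5.3 adapts the ciphertexts of Alekhnovich [Ale03].

## 2 PRELIMINARIES AND PROBLEM SETUP

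Let $n\ge m\ge k\ge1$ and $\ell\ge2$. The variables $X_1,\dots,X_n\in[\ell]$ form a causal Bayesian network with graph $\mathcal G$ and no hidden variables. The reward $Y\in\{0,1\}$ has no children. It satisfies $\mathbb P(Y=1\mid X=x)=f(x_{\mathrm{Pa}_Y})$, where $|\mathrm{Pa}_Y|=k$. Rewards in $[0,1]$ reduce to this case by randomized rounding.

**Action:** An action $a=(S,z)$, with $|S|\le m$ and $z\in[\ell]^S$, performs $do(X_S=z)$. The agent observes $Y$ and a sample from
$$P_a(x)=\mathbb 1\{x_S=z\}\prod_{i\notin S}\mathbb P\big(x_i\mid x_{\mathrm{Pa}(i)}\big).\tag{2}$$

**Environments:** For $\varepsilon\in(0,1]$, the class $\mathcal E_\varepsilon$ contains all instances in which every conditional probability in (2) is at least $\varepsilon/\ell$. The function $f$ is arbitrary. In the smallest class $\mathcal E_1$, the variables are independent and uniform. The agent knows $n,m,k,\ell,\varepsilon,T$ and nothing else.

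**Regret:** Since $m\ge k$, the best mean reward is $\mu^*=\max f$. The regret of a policy $\pi$ on an instance $\mathcal V$ is $R_T(\pi,\mathcal V)=\mathbb E\sum_{t\le T}(\mu^*-y_t)$. Its supremum over $\mathcal V\in\mathcal E$ is $R_T(\pi,\mathcal E)$.

We let the agent store its entire history for free, and charge it only for processing.

**Definition 2.1 (Budget).** The history is kept on a tape with cells $0,\dots,T$. A policy has a random seed $\omega$, a state of $M\ge1$ bits, and one head, which starts on the empty cell $0$.

- In one step, the policy applies an arbitrary function to $\omega$, its state, the head position and the scanned cell. The result is a new state and a move of one cell to the left or right.
- When the head first reaches cell $t$, the policy plays an action $a_t$ that is an arbitrary function of $\omega$, $t$ and its state. The cell is permanently filled with the record $(a_t,x^{(t)},y_t)$.

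The run ends when cell $T$ is filled. The policy uses $P$ *passes* if it always ends within $PT$ steps. The set $\Pi_B$ contains the policies with $PM\le B$.

An algorithm that updates running statistics has $P=1$. One that refits a model by scanning all past data $r$ times whenever $t$ doubles has $P=O(r)$. Computation within a step is free.

**Agent's objective:** We study
$$R_T^*(B,\varepsilon)=\inf_{\pi\in\Pi_B}R_T(\pi,\mathcal E_\varepsilon).$$
Throughout, $T\ge3$, and in Sections 3 and 4 the letters $c,C,C_0$ denote positive universal constants.

## 3 THE BUDGET DETERMINES THE VALUE OF GRAPH LEARNING

Suppose the agent tries to learn $j$ parents and to guess the other $k-j$. It fixes a random intervention, hoping that this sets $k-j$ parents to their best values. It then uses its memory to follow hypotheses about the remaining $j$. This suggests the effective number of arms
$$N_j(B)=\frac{\ell^k\binom nk}{\binom m{k-j}\min\big\{\binom{n-m}j,\ B\ell^{-j}\big\}},\qquad N(B)=\min_{0\le j\le k}N_j(B),$$
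where $N_j=\infty$ if $j>n-m$. Our main result is that no policy does essentially better.

**Theorem 3.1 (Budget–Regret Trade-Off).** *If $B\ge Cm\ln(n\ell T)$ and $T\ge B^2N(B)^3\ln^2(10^5T)$, then*
$$\frac{c\,(1-1/\ell)^k}{\sqrt k}\ \le\ \frac{R_T^*(B,\varepsilon)}{\sqrt{T\,N(B)}}\ \le\ C\,(2/\varepsilon)^{k/2}\big(k\ln(n\ell T)\big)^{5/2}.$$
*The condition on $B$ is needed only for the upper bound, and the condition on $T$ only for the lower bound.*

**Remark 3.2 (Interpretation).** Fix $k$ and $\varepsilon$, and let $m\le n/2$. Up to constants, and for $0\le j<k$:

| Budget | $N(B)$ |
|---|---|
| $(n\ell)^j\le B\le m\ell\,(n\ell)^j$ | $\ell^k(n/m)^{k-j}$ |
| $m\ell\,(n\ell)^j\le B\le(n\ell)^{j+1}$ | $\ell^k(n/m)^{k-j-1}(n\ell)^{j+1}/B$ |
| $B\ge(n\ell)^k$ | $\ell^k$ |

The first plateau is the rate (1). Removing one factor $n/m$ from it multiplies the required budget by $n\ell$. Along each plateau, the budget grows by a factor $m\ell$ without improving the rate.

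## 4 BOUNDED MEMORY AND PASSES

This section gives the two halves of Theorem 3.1. Complete proofs are in the appendix.

### 4.1 Lower Bound

Put $q_j=\binom m{k-j}/\binom nk$ and $n_j=\binom{n-m}j$, so that $\sum_jq_jn_j=1$. Define
$$I=(\ell-1)^{-k}\sum_{j=0}^kq_j\min\{n_j,\ B(\ell-1)^{-j}\}\ \le\ 1.$$
Comparing the $j$-th term with $1/N_j(B)$ gives
$$\frac1{N(B)}\le I\le\frac{(k+1)(1-1/\ell)^{-2k}}{N(B)}.\tag{3}$$

**Theorem 4.1 (Budget Lower Bound).** *If $T\ge B^2I^{-3}\ln^2(10^5T)$, then every $\pi\in\Pi_B$ satisfies $R_T(\pi,\mathcal E_1)\ge c\sqrt{T/I}$.*

All instances in $\mathcal E_1$ have the same interventional distributions of $X$. The bound therefore applies to an agent that knows these distributions and the graph on $X$.

**Proof Sketch:** We plant a weak interaction of order $k$ on a random parent set. Relative to an action, we classify each hypothesis by the number $j$ of its parents that are left free. The hypotheses with small $j$ may all be affordable to track, but their total prior probability is small. Those with large $j$ are spread over many orthogonal directions, and one bit of memory retains information about only one direction on average. We cut the tape into blocks and apply a martingale bound within each block, which allows the actions to be adaptive. Jayram's inequality then combines the blocks.

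**Corollary 4.2 (Polynomial Budgets).** *Let $m\ge2k$ and $B\le\binom{n-m}d$ for an integer $d\ge0$. For $T$ as in Theorem 4.1, every $\pi\in\Pi_B$ satisfies*
$$R_T(\pi,\mathcal E_1)\ge\frac{c}{\sqrt{k}}\Big(\frac m{2kn}\Big)^{d/2}\sqrt{T(\ell-1)^k\frac{\binom nk}{\binom mk}}.$$

The last factor is the combinatorial lower bound of [SEK25]. Suppose that $B$ is polynomial in $n$, and that $k$ and $n/m\ge2$ are polylogarithmic. Then $d$ is constant and the loss is only polylogarithmic. For such agents, that lower bound does not depend on degeneracy.

### 4.2 Algorithm and Upper Bound

The algorithm takes the number $j$ of parents to learn and the number $K$ of hypotheses to track. Its parameters are
$$D=\Big(\frac\ell\varepsilon\Big)^j,\qquad\alpha=\frac{\binom{m-j}{k-j}\min\{\binom{n-m+j}j,K\ell^{-j}\}}{2\,\ell^{k-j}\binom nk},\qquad G=\Big\lceil\frac{2\ln T}\alpha\Big\rceil,$$
$$\eta=\sqrt{\frac{G\ln(16KT)}{DT}},\qquad\delta=7\eta D,\qquad b=\frac{\ln(16KT)}\eta.$$
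It runs one short trial at a time and forgets each trial when it ends. A trial is dropped as soon as its reward falls too far behind a target $\mu$.

**Algorithm 1: Trial$(\mu,H)$**

1. Draw a uniform set $S$ of size $m-j$ and a uniform $z\in[\ell]^S$.
2. Draw $K$ independent uniform *candidates* $(J_i,s_i)$, where $J_i\subseteq[n]\setminus S$, $|J_i|=j$ and $s_i\in[\ell]^{J_i}$. Give each the weight $v_i=1$.
3. For $t=1,2,\dots$:
   - Draw $i$ with probability proportional to $v_i$. Play $do(X_S=z,X_{J_i}=s_i)$ and observe $(x,y_t)$.
   - Call a candidate $(J,s)$ *matching* if $x_J=s$. Let $W_t$ be the fraction of the total weight held by matching candidates.
   - Divide the weight of each matching candidate by $1-\frac{\eta(y_t-\mu)}{W_t+2\eta}$, and round it up to an integer power of $1+\eta^2$.
   - If $\sum_{u\le t}(\mu-\delta-y_u)>b$, *abort*. Otherwise, if $t=H$, *succeed*.

**Algorithm 2** (stopped after $T$ rounds)

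1. If $\delta\ge1/16$, play any fixed action throughout. Otherwise set $\mu_0=0$ and $w=1$.
2. While $w>16\delta$, perform one *phase*:
   - Run Trial$(\mu_0+w/2,\lceil32b/w\rceil)$ $G$ times.
   - If some trial succeeded, increase $\mu_0$ by $w/4$.
   - Replace $w$ by $3w/4$.
3. Run Trial$(\mu_0,\infty)$, and start a new one whenever it aborts.

**Theorem 4.3 (Budget Upper Bound).** *For $0\le j\le k$ and $K\ge1$, Algorithm 2 uses one pass, at most $C_0(m+Kk)\ln(n\ell T)$ bits, and $O(n+Kk)$ arithmetic operations per round. Its regret satisfies*
$$R_T(\mathrm{Alg.\,2},\mathcal E_\varepsilon)\le C\sqrt{T\,\varepsilon^{-j}\tbinom kjN_j(K)}\ \ln^2(KT).$$

Positivity is paid for only on the $j$ parents being learned. Also, a wrong candidate can look good because it is correlated with the parents, so conditional means may be misleading. The analysis uses only that the correct candidate has conditional mean $\mu^*$ under every action of the trial.

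## 5 BOUNDED RUNNING TIME

We now allow arbitrary randomized algorithms, with random access to the history, and bound only their total running time. The results in this section are reductions. We take $\ell=2$ and identify the values with $\mathbb F_2$.

### 5.1 Polynomial Time

A *noisy $w$-parity* in dimension $d$ produces samples $(u,\sum_{i\in A}u_i+e)$. Here $A$ is a fixed, uniformly chosen $w$-subset of $[d]$, the vector $u\in\mathbb F_2^d$ is uniform, and $e\sim\mathrm{Ber}(1/4)$. The known algorithms for this problem take time $d^{\Omega(w)}$; see [Val15].

**Assumption 5.1 (Sparse Parity with Noise).** For every $C$ there is a $w$ with the following property. No algorithm with running time $d^C$ distinguishes noisy $w$-parities from uniformly labelled samples with advantage $1/2$ for all large $d$.

Call a family of policies *efficient* if there are $C,\gamma>0$ such that, for all $n$, $k\le m$ and $T$, it runs in time $(n2^kT)^C$ and has regret at most $(n2^k)^CT^{1-\gamma}$ on $\mathcal E_1$. Without the time bound, such regret is attainable for every $m$, by Theorem 3.1.

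**Theorem 5.2 (Intervention Threshold).** *Let $m=m(n)\to\infty$ be computable in time polynomial in $n$. If $m=\Omega(n)$, an efficient family exists. If $m=o(n)$ and Assumption 5.1 holds, none exists.*

**Proof Sketch:** Replace each coordinate of the parity problem by the sum of a hidden group of variables. An intervention can be simulated unless it covers a whole group. Low regret forces this to happen, whereas with random labels it is unlikely.

### 5.2 The Exponent of the Running Time

In *syndrome decoding* $\mathrm{SD}(n,r,k)$, one is given a uniform $H\in\mathbb F_2^{r\times n}$ and the vector $H\mathbf 1_p$, where $p$ is a uniform $k$-subset of $[n]$. The task is to find $p$.

In *learning parity with noise* $\mathrm{LPN}(d,n',\nu)$, one must distinguish $(A,A^\top u+e)$ from a uniform pair. Here $A\in\mathbb F_2^{d\times n'}$ and $u\in\mathbb F_2^d$ are uniform, and $e\sim\mathrm{Ber}(\nu)^{n'}$.

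**Theorem 5.3 (Reduction from Decoding).** *Let $r=m+k+d\le n$. Suppose a policy runs in total time $\tau\ge T$ and has regret at most $T/40$ on $\mathcal E_1$. Then $\mathrm{SD}(n,r,k)$ can be solved in time $\tau\,\mathrm{poly}(n)$ with probability at least*
$$0.9-T\big(\mathrm{Adv}+2^{2-d}\big),$$
*where $\mathrm{Adv}$ is the best advantage against $\mathrm{LPN}(d,n-m-k,\frac1{4k})$ in time $\tau\,\mathrm{poly}(n)$.*

**Remark 5.4 (Interpretation).** Take $m=qn$ for a small constant $q$, with $k=n^{1/3}$ and $d=n/\ln n$. Prange's algorithm [Pra62] solves this decoding problem in time $q^{-(1+o(1))k}$, and its later refinements have the same leading exponent [CS16]. The known attacks on this LPN problem need the far larger time $e^{\Omega(d/k)}$. So a policy with $\tau\le q^{-(1-\gamma)k}$, for any fixed $\gamma>0$, would improve the exponent of one of these two decoding problems.

Pure guessing ($j=0$) reaches regret $T/40$ in time $(2/q)^k\mathrm{poly}(n)$. With unlimited time, $2^k\mathrm{poly}(n)$ rounds suffice.

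## 6 DISCUSSION AND FUTURE WORK

In non-degenerate causal bandits, the observations contain enough information to remove the polynomial dependence of the regret on $n/m$. Theorem 3.1 determines the resources needed to use that information. An agent with a polynomial budget can profit from learning only a bounded number of parents, and it does essentially best by guessing the others.

The bounds leave a gap of $(C/\varepsilon)^{k/2}$ and logarithmic factors, and the lower bound requires a horizon that is polynomial in $B$ and $N(B)$. The optimal rate at shorter horizons is open. Our algorithm spends its whole budget on memory, and we have not shown that passes can replace memory in the upper bound. Finally, the unconditional lower bound assumes sequential access to the history. With random access, Section 5 gives conditional hardness but not the full trade-off.

# Supplementary Materials

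## A OMITTED PROOFS

### A.1 Additional Notation and Helper Lemmas

The squared Hellinger distance is $h^2(P,Q)=1-\sum\sqrt{PQ}$. It satisfies $\mathrm{TV}(P,Q)\le\sqrt2\,h(P,Q)$. For $\phi(x)=\min\{x^2,|x|\}$ and $r\ge0$, we have
$$(1-\sqrt r)^2\le\phi(r-1),\qquad\phi(x+y+z)\le9\big(x^2+\phi(y)+|z|\big).\tag{4}$$
We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$.

**Lemma A.1 ([Jay09]).** *For $\mathcal K\subseteq[R]$, let $P^{\mathcal K}$ be probability distributions on a finite set, of the form $P^{\mathcal K}(\gamma)=\prod_{i\in\mathcal K}p_i^1(\gamma)\prod_{i\notin\mathcal K}p_i^0(\gamma)$ with nonnegative factors. Then*
$$h^2(P^\emptyset,P^{[R]})\le4\sum_ih^2(P^\emptyset,P^{\{i\}}).$$

*Proof.* Let $e_{\mathcal K}=\sqrt{P^{\mathcal K}}$ and $d(\mathcal K)=1-e_\emptyset\cdot e_{\mathcal K}$. For disjoint sets, the product form gives $e_{\mathcal K}\cdot e_{\mathcal K'}=1-d(\mathcal K\cup\mathcal K')$. For disjoint $\mathcal K_1,\dots,\mathcal K_r$, expanding $\|\sum_i(e_{\mathcal K_i}-e_\emptyset)\|^2\ge0$ yields
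$$\sum_{i<i'}d(\mathcal K_i\cup\mathcal K_{i'})\le r\sum_id(\mathcal K_i).$$
For even $r$, a uniform perfect matching contains each pair with probability $1/(r-1)$. So the sets can be merged in pairs while multiplying $\sum_id(\mathcal K_i)$ by at most $r/(r-1)$. Start from singletons, pad with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

### A.2 Proofs of Section 4.1

**The instances.** Let $\theta=(p,s)$ be uniform over $k$-subsets $p\subseteq[n]$ and vectors $s\in[\ell]^p$. Write $\langle\cdot\rangle$ for the average over $\theta$. Define
$$\psi_v(x)=\frac{\ell\,\mathbb 1\{x=v\}-1}{\ell-1},\qquad g_\theta(x)=\prod_{i\in p}\psi_{s_i}(x_i).$$
The function $\psi_v(x)$ averages to zero over either argument, and its square averages to $1/(\ell-1)$. Moreover $|g_\theta|\le1$ and $\max g_\theta=1$.

In $\mathcal V_\theta\in\mathcal E_1$, let $\mathbb P(Y=1\mid x)=(1+\Delta g_\theta(x))/2$, where $\Delta<1$ is chosen later. In the null instance $\mathcal V_0$, the reward is a fair coin. With $\xi=2y-1$, the likelihood ratio of one record is $1+\Delta\xi g_\theta(x)$.

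Call $j\in\{0,\dots,k\}$ *light* if $n_j\le B(\ell-1)^{-j}$, and *heavy* otherwise. Put
$$\rho=(\ell-1)^{-k}\sum_{j\text{ light}}q_jn_j,\qquad\kappa=\max_{j\text{ heavy}}q_j(\ell-1)^{-k-j},$$
where an empty maximum is $0$. Then $\rho+\kappa B\le I$.

For each action $a=(S,z)$, fix a set $\bar S\supseteq S$ of size $m$. Let $g^{\rm L}_{\theta,a}=g_\theta\,\mathbb 1\{|p\setminus\bar S|\text{ is light}\}$ and $g^{\rm H}_{\theta,a}=g_\theta-g^{\rm L}_{\theta,a}$.

**Lemma A.2.** *For every action $a$, every $x$ and all real numbers $(v_\theta)$,*
$$\langle g^{\rm L}_{\theta,a}(x)^2\rangle=\rho,\qquad\mathbb E_{X\sim P_a}\big[\langle v_\theta\,g^{\rm H}_{\theta,a}(X)\rangle^2\big]\le\kappa\langle v_\theta^2\rangle.$$

*Proof.* There are $n_j$ sets $J\subseteq[n]\setminus\bar S$ of size $j$, and for each of them $p\setminus\bar S=J$ with probability $q_j$. Averaging $g_\theta^2$ over $s$ gives the first claim.

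For the second, condition on $X_{\bar S}=\bar z$. The other coordinates remain independent and uniform. The function $\langle v_\theta g^{\rm H}_{\theta,a}\rangle$ is the sum, over sets $J$ of heavy size, of
$$F_J(x_J)=\big\langle v_\theta\,g_\theta(x)\,\mathbb 1\{p\setminus\bar S=J\}\big\rangle.$$
Each $F_J$ has mean zero in every coordinate of $J$, so these functions are orthogonal. With $j=|J|$, we can write
$$F_J=q_j\,\mathbb E_{s_J}\Big[u(s_J)\prod_{i\in J}\psi_{s_i}(x_i)\Big],\qquad u(s_J)=\mathbb E\Big[v_\theta\prod_{i\in p\cap\bar S}\psi_{s_i}(\bar z_i)\ \Big|\ p\setminus\bar S=J,\ s_J\Big].$$
By Cauchy–Schwarz, $\mathbb Eu^2\le(\ell-1)^{-(k-j)}\,\mathbb E[v_\theta^2\mid p\setminus\bar S=J]$.

In one coordinate, the map $u\mapsto\mathbb E_s[u(s)\psi_s(\cdot)]$ equals $(u-\mathbb Eu)/(\ell-1)$. Its $j$-th tensor power therefore has $L^2$ norm $(\ell-1)^{-j}$. Hence
$$\mathbb EF_J^2\le q_j^2(\ell-1)^{-k-j}\,\mathbb E[v_\theta^2\mid p\setminus\bar S=J]\le\kappa\,\langle v_\theta^2\,\mathbb 1\{p\setminus\bar S=J\}\rangle.$$
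Summing over $J$ finishes the proof. ∎

**Proof of Theorem 4.1.** We bound $\langle R_T(\pi,\mathcal V_\theta)\rangle$, so we may fix the seed and assume that $\pi$ is deterministic. Let $\mathbb P_0$ and $\mathbb E_0$ refer to its run on $\mathcal V_0$. Fix an integer $L\in[T]$, to be chosen later.

*Step 1: cutting the tape.* Let edge $t$ join cells $t-1$ and $t$, and let $c_t$ be its expected number of crossings under $\mathbb P_0$. We have $\sum_tc_t\le PT$. So some residue class modulo $L$ has total at most $PT/L$. Cut the edges in that class, and also cut one further edge $u\in[T]$. This splits the tape into blocks of at most $L$ cells.

The *transcript* $\Gamma_u$ lists the direction and the new state at every crossing of a cut. It determines $a_u$. It has a prefix-free encoding with $M+2$ bits per crossing, so its entropy in nats under $\mathbb P_0$ satisfies
$$\frac1T\sum_u\mathrm{Ent}(\Gamma_u)\le3M\Big(\frac{PT}L+P\Big)\le\frac{6BT}L.\tag{5}$$
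We fix $u$ until Step 4 and write $\Gamma=\Gamma_u$.

*Step 2: product structure.* For an attainable transcript $\gamma$ and a block $i$, define a *local experiment*. Start with the block blank and replay the visits of the head in order. The entry side and entry state of each visit are read from $\gamma$, or from the initial configuration. An action is played whenever the head reaches a blank cell. If a visit does not end as $\gamma$ prescribes, abandon the replay and fill the remaining cells using the empty action.

Let $A_{i,\gamma}$ be the event that all visits end as prescribed. For fixed $\gamma$, each action of the local experiment depends only on the earlier records of the block. Denote its laws under $\mathcal V_0$ and $\mathcal V_\theta$ by $Q^0_{i,\gamma}$ and $Q^\theta_{i,\gamma}$.

By induction on the crossings, a sequence of records is a run with transcript $\gamma$ if and only if its restriction to every block $i$ lies in $A_{i,\gamma}$. The probability of such a sequence is a product over rounds. This has two consequences.

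1. If the blocks in $\mathcal K$ are answered by $\mathcal V_\theta$ and the others by $\mathcal V_0$, the transcript has the law
$$P_\theta^{\mathcal K}(\gamma)=\prod_{i\in\mathcal K}Q^\theta_{i,\gamma}(A_{i,\gamma})\prod_{i\notin\mathcal K}Q^0_{i,\gamma}(A_{i,\gamma}).$$
2. Under $\mathbb P_0$, given $\Gamma=\gamma$, the records of block $i$ have the law $Q^0_{i,\gamma}(\cdot\mid A_{i,\gamma})$.

Write $P^\emptyset$ for the null law of $\Gamma$, and let $e_i(\gamma)=-\ln Q^0_{i,\gamma}(A_{i,\gamma})$. By the first consequence, $\sum_i\mathbb E_0e_i(\Gamma)=\mathrm{Ent}(\Gamma)$.

*Step 3: one block.* Number the rounds of block $i$ as $1,\dots,L_i$. Let $\Lambda^\theta_t=\prod_{r\le t}(1+\Delta\xi_rg_\theta(x^{(r)}))$, and let $\tau_\theta$ be the first $t$ with $\Lambda_t^\theta>2$. Then $\Lambda^\theta_{L_i}-1=U_\theta+V_\theta+Z_\theta$, where
$$U_\theta=\Delta\sum_{t\le\tau_\theta\wedge L_i}\Lambda^\theta_{t-1}\,\xi_t\,g^{\rm L}_{\theta,a_t}(x^{(t)}),\qquad Z_\theta=\Lambda^\theta_{L_i}-\Lambda^\theta_{\tau_\theta\wedge L_i},$$
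and $V_\theta$ is defined like $U_\theta$ with $g^{\rm H}$ in place of $g^{\rm L}$. All three are functions of the records of the block. We bound them in turn.

Under the null, $\xi_t$ is a fair sign independent of the past and of $x^{(t)}$. Orthogonality of martingale increments and Lemma A.2 give
$$\langle\mathbb E_0U_\theta^2\rangle\le4\Delta^2\rho L_i.\tag{6}$$

Next, $\ln\Lambda^\theta_t\le\Delta\sum_{r\le t}\xi_rg_\theta(x^{(r)})$. The maximal Azuma–Hoeffding inequality therefore gives $\mathbb P_0(\tau_\theta\le L_i)\le e^{-1/(5L\Delta^2)}$. Since $\Lambda^\theta$ is a nonnegative martingale and $\Lambda^\theta_{\tau_\theta}\le4$,
$$\mathbb E_0|Z_\theta|\le2\,\mathbb E_0\big[\Lambda^\theta_{\tau_\theta}\mathbb 1\{\tau_\theta\le L_i\}\big]\le8e^{-1/(5L\Delta^2)}.\tag{7}$$

Finally, fix $\gamma$ and let $v_\theta=\mathbb E_0[V_\theta\mid\Gamma=\gamma]$. Let $\bar v_\theta$ be $v_\theta$ clipped to $[-1,1]$, and put
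$$\sigma=\langle\phi(v_\theta)\rangle=\langle\bar v_\theta v_\theta\rangle\ge\langle\bar v_\theta^2\rangle.$$
Under $Q=Q^0_{i,\gamma}$, the variable $F=\langle\bar v_\theta V_\theta\rangle$ is a sum of $L_i$ martingale increments of absolute value at most $2\Delta$. Apply Lemma A.2 to the predictable coefficients $\bar v_\theta\Lambda^\theta_{t-1}\mathbb 1\{t\le\tau_\theta\}$. It shows that each increment has conditional variance at most $4\Delta^2\kappa\sigma$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb E_Qe^{\lambda F}\le e^{4\lambda^2L\Delta^2\kappa\sigma}$ whenever $0\le2\lambda\Delta\le1$. By Step 2, $\mathbb E_Q[F\mid A_{i,\gamma}]=\sigma$. Jensen's inequality gives
$$\lambda\sigma\le\ln\frac{\mathbb E_Qe^{\lambda F}}{Q(A_{i,\gamma})}\le e_i(\gamma)+4\lambda^2L\Delta^2\kappa\sigma.$$
With $\lambda=1/(8L\Delta^2\kappa+2\Delta)$, the last term is at most $\lambda\sigma/2$. Thus
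$$\big\langle\phi\big(\mathbb E_0[V_\theta\mid\Gamma=\gamma]\big)\big\rangle\le(16L\Delta^2\kappa+4\Delta)\,e_i(\gamma).\tag{8}$$

By Step 2, $P_\theta^{\{i\}}(\gamma)/P^\emptyset(\gamma)=\mathbb E_0[\Lambda^\theta_{L_i}\mid\Gamma=\gamma]$. Combine (4) with (6)–(8), using conditional Jensen for $U_\theta$ and $Z_\theta$:
$$\langle h^2(P^\emptyset,P_\theta^{\{i\}})\rangle\le\frac92\Big[4\Delta^2\rho L_i+(16L\Delta^2\kappa+4\Delta)\,\mathbb E_0e_i(\Gamma)+8e^{-1/(5L\Delta^2)}\Big].$$

*Step 4: combining the blocks.* Let $h_{u,\theta}$ be the Hellinger distance between the laws of $\Gamma_u$ under $\mathcal V_0$ and $\mathcal V_\theta$. At most $T$ blocks contain records. Lemma A.1, (5) and $\rho+\kappa B\le I$ give
$$\frac1T\sum_u\langle h_{u,\theta}^2\rangle\le18\Big[96\Delta^2TI+\frac{24\Delta BT}L+8Te^{-1/(5L\Delta^2)}\Big].\tag{9}$$
Let $\iota=\ln(10^5T)>11$, and choose
$$\Delta=\frac{10^{-4}}{\sqrt{TI}},\qquad L=\min\Big\{T,\Big\lfloor\frac1{5\Delta^2\iota}\Big\rfloor\Big\}.$$
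The assumption on $T$ says that $\Delta B\iota\le10^{-4}I$. Hence $L\ge1$ and $1/L\le1/T+10\Delta^2\iota$, so that
$$\frac{\Delta BT}L\le\Delta B+10\Delta^2T\cdot\Delta B\iota\le10^{-5}+10^{-11}.$$
The last term in the bracket of (9) is at most $8\cdot10^{-5}$. The right side of (9) is therefore below $0.01$. So the total variation distance between the two laws of $a_u$, averaged over $u$ and $\theta$, is at most $\sqrt{0.02}<1/4$.

*Step 5: regret.* Let $\bar g_\theta(a)=\mathbb E_{P_a}g_\theta\in[-1,1]$. In $\mathcal V_\theta$, action $a$ has gap $\frac\Delta2(1-\bar g_\theta(a))$. We have $\langle\bar g_\theta(a)\rangle=0$ for every $a$, and the null run does not depend on $\theta$. By Step 4,
$$\frac1T\sum_u\big\langle\mathbb E_{\mathcal V_\theta}\,\bar g_\theta(a_u)\big\rangle\le0+2\cdot\frac14.$$
Therefore $\langle R_T(\pi,\mathcal V_\theta)\rangle\ge\Delta T/4=\frac{10^{-4}}4\sqrt{T/I}$. ∎

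**Proof of Corollary 4.2.** Since $m\ge2k$, we have $q_j/q_{j-1}=\frac{k-j+1}{m-k+j}\le\frac{2k}m\le1$. For $j\le d$, this gives $q_jn_j\le q_0(2kn/m)^d$. For $j>d$, it gives $q_jB\le q_dn_d$. Hence $I\le(k+1)(2kn/m)^dq_0(\ell-1)^{-k}$, and Theorem 4.1 applies. ∎

### A.3 Proofs of Section 4.2 and Theorem 3.1

**Lemma A.3.** *Let $\eta\le1$ and $0\le\mu\le\mu^*$. For any $H\le\infty$, with probability at least $\alpha/2$, Trial$(\mu,H)$ never aborts.*

*Proof.* Fix a maximizer $s^*$ of $f$. Call a candidate $(J,s)$ *correct* if $\mathrm{Pa}_Y\subseteq S\cup J$ and $(z,s)$ assigns $s^*$ to $\mathrm{Pa}_Y$. The probability that $(S,z)$ sets exactly $k-j$ parents, all according to $s^*$, is
$$\ell^{-(k-j)}\binom{m-j}{k-j}\binom{n-m+j}j\Big/\binom nk.$$
In that case, one of the $K'=\binom{n-m+j}j\ell^j$ possible candidates is correct. It is drawn with probability $1-(1-1/K')^K\ge\frac12\min\{1,K/K'\}$. So a correct candidate is present with probability at least $\alpha$. Condition on such a draw, and let $v_*$ be the weight of a correct candidate.

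*The correct weight stays large.* Whenever this candidate matches $x$, we have $\mathbb E[y_t\mid x,\text{past}]=\mu^*\ge\mu$. Rounding only increases $v_*$. So $1/v_*$ is a nonnegative supermartingale. With probability at least $3/4$, we have $v_*\ge1/4$ at all times.

*The observations cover the candidates.* Let $\bar v_i$ be the normalized weights in round $t$, and let $W(x)=\sum_i\bar v_i\mathbb 1\{x_{J_i}=s_i\}$. Intervening on $J_i$ removes $j$ factors from (2), each at least $\varepsilon/\ell$. So the probability of observing $x$ in this round is at most $D\,W(x)P_{(S,z)}(x)$. It follows that
$$\mathbb E[1/W_t\mid\text{past}]\le D.$$
Put $\zeta_t=3\eta/(W_t+3\eta)\in[0,1]$. Then $\mathbb E[e^{\zeta_t}\mid\text{past}]\le1+2\,\mathbb E[\zeta_t\mid\text{past}]\le e^{6\eta D}$. By Ville's inequality, with probability at least $3/4$ we have $\sum_{u\le t}\zeta_u\le6\eta Dt+\ln4$ for all $t$.

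*The total weight.* Let $r_t=y_t-\mu\in[-1,1]$. Before rounding, round $t$ multiplies the total weight by
$$1+\frac{\eta r_tW_t}{W_t+(2-r_t)\eta}=1+\eta r_t-\eta r_t\,\frac{(2-r_t)\eta}{W_t+(2-r_t)\eta}\le e^{\eta r_t+\eta\zeta_t}.$$
Rounding contributes a further factor of at most $e^{\eta^2}$. The total weight starts at $K$ and is at least $v_*$. The two events above hold together with probability at least $1/2$, and then, for all $t$,
$$\sum_{u\le t}(\mu-y_u)\le\frac{\ln(4K)}\eta+\eta t+6\eta Dt+\ln4\le b+\delta t.$$
So the trial does not abort. ∎

**Proof of Theorem 4.3.** We first show that the regret is $O(\delta T\ln T)$. This is trivial if $\delta\ge1/16$, so assume $\delta<1/16$. The definitions give
$$Gb=\delta T/7,\qquad b\delta\ge7\ln T,\qquad\delta\ge7\sqrt{D/T}.$$
In particular $\eta<1$, $b\ge1$ and $G,D\le T$, and there are at most $2\ln T$ phases. For the analysis, let the algorithm continue beyond round $T$.

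Consider a phase with target $\mu=\mu_0+w/2$. Say that it *errs* in either of two cases.

- We have $\mu\le\mu^*$, but no trial succeeds. By Lemma A.3, this has probability at most $(1-\alpha/2)^G\le1/T$.
- We have $\mu^*<\mu-w/4$, but some trial succeeds. In that trial, $\sum_{t\le H}(y_t-\mu^*)\ge H(w/4-\delta)-b\ge Hw/8$. By Azuma–Hoeffding, this has probability at most $e^{-Hw^2/32}\le e^{-bw}\le T^{-2}$ per trial, and so at most $1/T$ per phase.

Errors thus contribute at most $2\ln T$ to the regret. If no phase errs, then $\mu^*\in[\mu_0,\mu_0+w]$ throughout.

By the abort rule, the first $t$ rounds of any trial satisfy
$$\sum_{u\le t}(\mu^*-y_u)\le(\mu^*-\mu+\delta)t+b+1.$$
During the phases, this is at most $wH+b+1\le35b$ per trial, for a total of at most $70Gb\ln T=10\delta T\ln T$. In the final step, $0\le\mu^*-\mu_0\le16\delta$. By Lemma A.3, the expected number of trials in that step is at most $2/\alpha\le G$. So the step contributes at most $17\delta T+2Gb\le18\delta T$.

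The regret is therefore $O(\delta T\ln T)=O(\sqrt{TD/\alpha}\,\ln^2(KT))$. The ratio $\binom m{k-j}/\binom{m-j}{k-j}$ is nonincreasing in $m$ and equals $\binom kj$ at $m=k$. Hence $D/\alpha\le2\varepsilon^{-j}\binom kjN_j(K)$, which proves the regret bound.

The pair $(S,z)$ and the candidates take $O((m+Kk)\ln(n\ell))$ bits. An update changes $\ln v_i$ by at most $\ln4$, and $\eta^2\ge1/(DT)\ge T^{-2}$. So each weight is described by an integer exponent of size $O(T^3)$. The counters and the outcomes of past phases take $O(\ln T)$ bits. Each record is read once, and each round makes a constant number of scans of the candidates. ∎

**Proof of Theorem 3.1.** The lower bound follows from Theorem 4.1, inequality (3) and $\mathcal E_1\subseteq\mathcal E_\varepsilon$.

For the upper bound, let $j$ minimize $N_j(B)$, and let
$$K=\min\Big\{(n\ell)^k,\ \Big\lfloor\frac B{2C_0k\ln(n\ell T)}\Big\rfloor\Big\}.$$
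If $B\ge2C_0m\ln(n\ell T)$, then $K\ge1$ and Algorithm 2 belongs to $\Pi_B$. The function $N_j$ is constant beyond $(n\ell)^k$, and $N_j(x)\le(B/x)N_j(B)$ for $x\le B$. Hence $N_j(K)\le4C_0k\ln(n\ell T)\,N(B)$. Insert this into Theorem 4.3, together with $\ln(KT)\le k\ln(n\ell T)$ and $\varepsilon^{-j}\binom kj\le(2/\varepsilon)^k$. ∎

### A.4 Proofs of Section 5

Both reductions use the following observation. Consider the instance in $\mathcal E_1$ with $Y=\sum_{i\in p}X_i+e$, where the independent noise $e$ equals $1$ with probability at most $1/4$. Every action $(S,z)$ with $p\not\subseteq S$ has gap at least $1/4$. So a policy with regret at most $T/40$ satisfies
$$\mathbb P(\text{some action has }S\supseteq p)\ge0.9.\tag{10}$$

**Proof of Theorem 5.2.** If $m=\Omega(n)$, apply Theorem 4.3 with $j=0$ and $K=1$, and use $\binom nk/\binom mk\le(en/m)^k=2^{O(k)}$.

Now let $m=o(n)$, and suppose there is an efficient family with constants $C,\gamma$. Fix any $w$. Given a large dimension $d$ and an integer $C'>2C/\gamma$, set
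$$n=d^2,\qquad T=n^{C'},\qquad g=\Big\lceil\frac{\ln(10nT)}{\ln(n/m)}\Big\rceil,\qquad k=wg.$$
Then $g=o(\ln n)$, and $g$ is bounded whenever $m\le\sqrt n$. So for large $d$ we have $dg\le n$, $k\le m$ and $2^k\le n$. The regret is then at most $n^{2C}T^{1-\gamma}\le T/40$.

Choose $d$ disjoint uniformly random groups of $g$ variables, and run the policy. If an action $(S,z)$ contains a whole group, halt and output "parity". Otherwise take a fresh sample $(u,y)$. Draw $x$ uniformly subject to $x_S=z$ and to the sum over group $i$ being $u_i$ for every $i$, and return $(x,y)$. If $T$ rounds pass without halting, output "uniform".

Each group has a free coordinate and $u$ is uniform, so $x$ is uniform subject to $x_S=z$. If the samples come from a noisy parity on $A$, the simulation agrees until halting with the parity instance whose parent set is the union of the groups in $A$. By (10), the output is then "parity" with probability at least $0.9$.

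If the labels are uniform, the simulation agrees until halting with a run that is independent of the groups. The output is then "parity" with probability at most $Td(m/n)^g\le0.1$.

The advantage is at least $0.8$, and the running time is polynomial in $d$ with an exponent that does not depend on $w$. This contradicts Assumption 5.1. ∎

**Proof of Theorem 5.3.** Let $\nu=1/(4k)$. Call a round *real* if it is answered by the parity instance on $p$ whose noise is a sum of $k$ independent $\mathrm{Ber}(\nu)$ bits. This noise has rate at most $1/4$.

Given $H$ and $H\mathbf 1_p$, the decoder *simulates* the answer to an action $(S,z)$ as follows. It draws $e\sim\mathrm{Ber}(\nu)^n$. It then draws $u\in\mathbb F_2^r$ uniformly subject to $(H^\top u)_S=z+e_S$, and returns
$$x=H^\top u+e,\qquad y=u^\top(H\mathbf 1_p).$$
If there is no such $u$, it returns any record with $x_S=z$. Whenever the submatrix $H_S$ has full column rank, the decoder also tries to solve $H_Sv=H\mathbf 1_p$. It outputs the first solution of weight $k$.

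Let $\mathcal F$ be the event that the decoder outputs $p$. It can be tested efficiently from $H$, $p$ and the actions. In *hybrid* $t$, the first $t$ rounds are real and the rest are simulated. We need the probability of $\mathcal F$ in hybrid $0$.

In hybrid $T$, the matrix $H$ is independent of the actions and of $p$. For each action, $H_{S\cup p}$ lacks full column rank with probability at most $2^{m+k-r}=2^{-d}$. When it has full column rank, the only possible solution is $\mathbf 1_p$, and this solution is found if $S\supseteq p$. By (10), $\mathcal F$ has probability at least $0.9-T2^{-d}$ in hybrid $T$.

We now compare hybrids $t-1$ and $t$, using an LPN challenge $(A,\beta)$. Choose $p$ and run $t-1$ real rounds, which do not involve $H$. Let $(S,z)$ be the next action, and choose $S'\supseteq S\cup p$ of size $m+k$. Listing the columns in $S'$ first, set
$$H=R\begin{pmatrix}\mathrm{Id}&E\\0&A\end{pmatrix},$$
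where $R$ is a uniform invertible matrix and $E$ is a uniform matrix. This is the uniform law conditioned on $H_{S'}$ having full column rank. It is within total variation distance $2^{-d}$ of uniform.

Draw $e_{S'}\sim\mathrm{Ber}(\nu)^{S'}$, and draw $u_1\in\mathbb F_2^{S'}$ uniformly subject to $(u_1)_S=z+e_S$. Answer round $t$ with
$$x_{S'}=u_1+e_{S'},\qquad x_{[n]\setminus S'}=E^\top u_1+\beta,\qquad y=\sum_{i\in p}(u_1)_i.$$
Simulate the later rounds, and accept if $\mathcal F$ occurs. There are two cases.

- If $\beta=A^\top u_2+e'$ is an LPN vector, then round $t$ is exactly a simulated round, with $R^\top u=(u_1,u_2)$.
- If $\beta$ is uniform, then $x$ is uniform subject to $x_S=z$ and is independent of $(H,e_{S'})$. Moreover $y=\sum_{i\in p}x_i+\sum_{i\in p}e_i$. So round $t$ is exactly a real round.

The probabilities of $\mathcal F$ in consecutive hybrids therefore differ by at most $\mathrm{Adv}+2^{1-d}$. Summing over $t$, the decoder succeeds with probability at least $0.9-T(\mathrm{Adv}+2^{2-d})$. ∎
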